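# Conservative model reduction over a finite time horizon and the appearance of dissipation

Claude

*Autonomous unpublished manuscript*

> **ABSTRACT:** We ask how many oscillators are needed to reproduce the response of a linear conservative system for a time $T$. The ports are collocated, meaning that input times output is the power supplied. The reduced model must be of the same kind, and the error is the induced $\mathcal L_2[0,T]$ norm. We give an explicit sequence $\kappa_r$ that determines the optimal error up to absolute constant factors in the error and in the order. With $r$ states the optimal error is at least $\kappa_r/5$, and with $Cr$ states it is at most $C\kappa_r$. The constant does not depend on the size of the system, its spectrum, the number of ports, or the horizon. For a fixed bath with finite spectral measure we also find the exact growth rate. As $T\to\infty$ and then the tolerance tends to zero, the least number of states per unit time tends to $1/2\pi$ times the length of the absolutely continuous spectrum, counted with multiplicity. Damped passive models with feedthrough need only $o(T)$ states.

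## 1 Introduction

Statistical mechanics accounts for friction by coupling a system to many undamped oscillators and leaving them unobserved [1, 2]. This account does not say how many oscillators are required. A finite collection eventually returns the energy it has absorbed, so the answer must depend on the duration of the experiment. The same question arises in coarse graining, where one wants the smallest Hamiltonian system that an experiment cannot tell apart from a large one.

Control theory makes the question precise by identifying a system with its input-output response. For stable systems, the Hankel singular values bound the reduction error from below, and the sum of the discarded ones bounds it from above [3]. Conservative systems are not asymptotically stable, so they are treated over a finite horizon [4, 5]. Barahona, Doherty, Sznaier, Mabuchi and Doyle [6] observed that such a reduction can turn a Hamiltonian system into a dissipative one. Reynolds [7] studied oscillator systems in which every coordinate is driven and measured, over horizons long enough to separate the normal modes. In that regime balanced truncation stays conservative, and he remarked that shorter time scales typically lead to dissipative models.

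Two questions are left by this work. What is the least error of a conservative reduced model when the modes are not resolved? For which media does one gain by giving up conservation?

Several lines of work bear on them. Sandberg, Delvenne and Doyle [8] showed that dissipative systems can be approximated by lossless ones on any finite interval. Exact conservative extensions are studied in [9]. Gauss quadrature discretizes a band-limited bath with a number of modes proportional to the horizon [10, 11], quadratures adapted to exponentials are more economical [12], and damped modes do far better for suitably analytic spectral densities [13]. There are also structure-preserving reduction methods [14, 15]. The closest matrix result is that of Kapralov et al. [16]. They approximate positive semidefinite scalar Toeplitz matrices by low-rank Toeplitz matrices, with logarithmic losses and an additive term. To our knowledge, no earlier result gives matching bounds for the best conservative model of a given system.

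We give such bounds for every linear conservative system with collocated ports and every horizon, up to absolute constants in the error and the order. The bounds involve the eigenvalues of the controllability gramian and a second quantity, which measures the reactive part of the discarded response. We then answer the second question at the level of growth linear in $T$. For a fixed bath with finite spectral measure and a small tolerance, conservative models need a number of states proportional to $T$ exactly when there is absolutely continuous spectrum. Damped passive models never do.

Some of our tools come from harmonic analysis. Cutting off an analytic function by an outer function is a standard device in the interpolation of Hardy spaces [17], and the matrix-valued interpolation theorem is due to Pisier [18]. Our $1/r$ bound is a conservative, multiport counterpart of Pekarskii's estimate for scalar rational approximation [19]. The long-time eigenvalue count follows Kac, Murdock and Szegő [20].

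Section 2 collects the background. Section 3 states the results and applies them to the harmonic chain. The proofs are in the appendices. Appendix A treats the stored energy, Appendix B passes from the energy to the full response, and Appendix C treats long horizons.

## 2 A primer on conservative systems

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. The singular values of $X$ are $s_1(X)\ge s_2(X)\ge\cdots$, and $\operatorname{Re}X=(X+X^\dagger)/2$. The letter $C$ denotes absolute constants, and $C_\theta$ denotes constants that depend only on $\theta$.

### 2.1 Conservative Systems and Baths

A *conservative system* of order $n$ with $m$ ports is

$$\dot x=Jx+Bu,\qquad y=B^\dagger x,\qquad x(0)=0,\qquad J^\dagger=-J,\tag{1}$$

where $x\in\mathbb R^n$ and $u,y\in\mathbb R^m$. Its energy $|x|^2/2$ changes at the rate $y\cdot u$. Coupled oscillators with frequency matrix $\Omega$ have $J=\left[\begin{smallmatrix}0&\Omega\\-\Omega&0\end{smallmatrix}\right]$. Forcing some of the masses and recording their velocities gives (1). The impulse response is $k(t)=B^\dagger e^{Jt}B$. Under direct sums, both the impulse responses and the orders add.

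**Definition 2.1.1 (Bath).** A *bath* is a real $m\times m$ kernel
$$k(t)=\int_{\mathbb R}e^{i\omega t}\,\mu(d\omega),$$
where the *spectral measure* $\mu$ takes positive semidefinite values and has finite total trace.

Every system (1) gives a bath with finitely supported $\mu$. The converse also holds: factor each atom to get a complex diagonal realization, and regard its state space as real. Every bath is a limit of these finite ones, uniformly on bounded time intervals. The definition thus covers both finite systems and infinite lattices with finitely many ports.

### 2.2 The Response and the Energy Operator

The response on $\mathcal L_2^m[0,T]$ is
$$(G_Tu)(t)=\int_0^t k(t-s)u(s)\,ds .$$
The *energy operator* $K_T=G_T+G_T^\dagger$ has kernel $k(t-s)$ and is positive semidefinite. We denote its eigenvalues by $\lambda_1(T)\ge\lambda_2(T)\ge\cdots$. They satisfy

$$\|G_T\|\le\|K_T\|_2\le\operatorname{tr}K_T=\sum_j\lambda_j(T)=T\operatorname{tr}k(0).\tag{2}$$

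For a system (1), the energy balance gives

$$\langle K_Tu,u\rangle=|x(T)|^2 .\tag{3}$$

Hence $K_T$ has rank at most $n$. Its nonzero eigenvalues are those of the controllability gramian $W(T)=\int_0^Te^{Jt}BB^\dagger e^{-Jt}dt$.

$\bullet$ **Changing the horizon**

Each $\lambda_j(T)$ is nondecreasing in $T$. In the other direction,

$$\lambda_{8r+1}(8T)\le 8\lambda_{r+1}(T).\tag{4}$$

To see this, let $\chi_1,\dots,\chi_8$ be the indicators of consecutive intervals of length $T$. Then $K_{8T}=\sum_iK_{8T}^{1/2}\chi_iK_{8T}^{1/2}$, and each term has the nonzero eigenvalues of $K_T$.

$\bullet$ **The causal part**

For a Hilbert–Schmidt operator $X$, let $\mathcal CX$ be the operator obtained by setting its kernel to zero for $s>t$. If $D$ is causal and Hilbert–Schmidt, then $\mathcal C(D+D^\dagger)=D$. If $X$ is self-adjoint, then $\|\mathcal CX\|_2^2=\frac12\|X\|_2^2$.

$\bullet$ **The frequency domain**

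Let $e_\omega:\mathbb C^m\to\mathcal L_2^m[0,T]$ be the isometry $v\mapsto T^{-1/2}e^{i\omega t}v$, and put $X^\sharp(\omega)=e_\omega^\dagger Xe_\omega$. If $X$ has kernel $d(t-s)$, then

$$X^\sharp(\omega)=\int_{-T}^T(1-|t|/T)\,d(t)e^{-i\omega t}dt.\tag{5}$$

For each $\omega$, the ranges of $e_{\omega+2\pi j/T}$, $j\in\mathbb Z$, decompose the space orthogonally. Summing over $j$ and integrating over one period gives

$$\int\|X^\sharp(\omega)\|_2^2\,d\omega\le\frac{2\pi}{T}\|X\|_2^2\tag{6}$$

for every Hilbert–Schmidt $X$.

Let $\mathcal H_\infty$ be the space of bounded analytic matrix functions on $\operatorname{Re}s>0$. On any horizon, the norm of a causal convolution is at most the $\mathcal H_\infty$ norm of its transfer function. We use the following classical result without proof.

**Theorem 2.2.1 (Spectral Factorization [21]).** Let $A(\omega)$ be a measurable positive definite matrix function with $A$ and $A^{-1}$ bounded. Then $A^{-2}=O^\dagger O$ almost everywhere on the imaginary axis, for some $O$ with $O,O^{-1}\in\mathcal H_\infty$.

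### 2.3 The Reduction Problem

**Definition 2.3.1 (Conservative Model Reduction Problem).** Given a bath, a horizon $T$ and an order $r$, find
$$E_r(T)=\inf\|G_T-\tilde G_T\|,$$
where $\tilde G$ ranges over the responses of systems (1) of order at most $r$.

## 3 Conservative Reduction of Oscillator Systems

### 3.1 Arbitrary Systems and Horizons

Let $K^{[r]}$ be $K_T$ with the $r$ leading terms of its spectral decomposition removed. Ties may be broken in any way. Put $V_r=\mathcal CK^{[r]}$. For a finite system, $V_r$ has kernel
$$B^\dagger e^{J(t-T)}(I-P_r)e^{J(T-s)}B,\qquad s<t,$$
where $P_r$ projects onto the $r$ leading eigenvectors of $W(T)$. For $r\ge1$ define

$$\kappa_r(T)=\max\Big\{\lambda_{r+1}(T),\ \Big(\frac1r\sum_{j=1}^r s_j(V_r)^2\Big)^{1/2}\Big\}.\tag{7}$$

The first entry measures the energy that can be stored in the discarded directions. The second measures the response that passes through them.

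**Theorem 3.1.1 (Lower Bound).** For every bath, every $T>0$ and every $r\ge1$,
$$E_r(T)\ge\kappa_r(T)/5 .$$
The same bound holds for time-varying models (1) of order $r$, with bounded measurable $B(t)$ and $J(t)=-J(t)^\dagger$.

**Theorem 3.1.2 (Upper Bound).** There is an absolute integer $C$ such that, for every bath, every $T>0$ and every $r\ge1$,
$$E_{Cr}(T)\le C\kappa_r(T).$$

In particular, a time-varying conservative model can always be replaced by a time-invariant one, at a constant cost in order and error. There are also simpler upper bounds.

**Corollary 3.1.3.** Under the same assumptions,
$$E_{Cr}(T)\le C\Big(\frac1r\sum_{j>r}\lambda_j(T)^2\Big)^{1/2},\qquad E_r(T)\le \frac{C\,T\operatorname{tr}k(0)}{r}.$$

The first bound is Theorem 3.1.2 at order $2r$, because both $r\lambda_{2r+1}^2$ and $\|V_{2r}\|_2^2$ are at most $\sum_{j>r}\lambda_j^2$. The second is Lemma B.3.1. Neither bound changes if we take $N$ independent copies of a system and multiply $r$ by $N$. A bound by the sum of the tail would grow by the factor $N$.

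$\bullet$ **The gramian alone is not enough**

Take the flat band $k(t)=\sin(\omega_0t)/(\pi t)$. Then $K_T\le I$. The Hankel operators are blocks of energy operators, so all Hankel singular values are also at most $1$. However, the transfer function $\pi^{-1}\arctan(\omega_0/s)$ is unbounded, so $\|G_T\|\to\infty$ as $\omega_0T\to\infty$.

A model of order $r$ with error $\varepsilon$ has $\|\tilde K_T\|\le1+2\varepsilon$. By (2),
$$\|G_T\|\le\varepsilon+\sqrt r\,(1+2\varepsilon).$$
Thus $E_r(T)\to\infty$ for every fixed $r$, and the second entry of (7) cannot be dropped.

$\bullet$ **The order must be enlarged**

Take one port with the flat band, where $\omega_0T=r$, and call its response $G^\flat$. Add $r$ independent ports with constant kernel $\Lambda/T$, where $\Lambda>1$. Then $V_r=0\oplus G^\flat$ and $\kappa_r\le1$.

Consider a model of order $r$ with error $\varepsilon\le\|G^\flat\|$. Let $\Psi_1$ and $\Psi_2$ map the inputs at the added ports and at the band port to the final state. By (3),
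$$\Psi_1\Psi_1^\dagger\ge\Lambda-2\varepsilon,\qquad \|\Psi_1^\dagger\Psi_2\|\le2\varepsilon .$$
So $\Psi_2\to0$ as $\Lambda\to\infty$, and the model's response at the band port tends to zero. Hence $\liminf_{\Lambda\to\infty}E_r\ge\|G^\flat\|$, which is unbounded in $r$. Theorem 3.1.2 is therefore false with $E_r$ in place of $E_{Cr}$.

$\bullet$ **Masses and springs**

Suppose that $k(t)=k(t)^\dagger$, as for force inputs and velocity outputs. Transposing a kernel preserves the norm of its response, by time reversal. Replacing $\tilde k$ by $(\tilde k+\tilde k^\dagger)/2$ therefore does not increase the error. The new kernel is the response of
$$\ddot q+\tilde J^\dagger\tilde Jq=\tilde Bu,\qquad y=\tilde B^\dagger\dot q .$$
For such baths, the upper bounds are thus met by models of second-order mechanical form.

$\bullet$ **Other sensors**

If the output is $B_o^\dagger x$ with $B_o\ne B$, as in [7], the response is a block of the collocated system with port matrix $[\,B\ \ B_o\,]$. The upper bounds for that system apply to the block. We do not claim the lower bound for the block alone.

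### 3.2 Long Horizons and Dissipation

Fix a bath and write $\mu=w(\omega)\,d\omega+\mu_s$, with $\mu_s$ singular. Let $n_c(T,\varepsilon)$ be the least order of a conservative model with error at most $\varepsilon$ on $[0,T]$. Let $n_d(T,\varepsilon)$ be the corresponding least order of a *damped passive* model. By this we mean a real, asymptotically stable, linear time-invariant system, possibly with feedthrough, whose transfer function $F$ has $\operatorname{Re}F(s)\ge0$ for $\operatorname{Re}s>0$. Put

$$\beta=\frac1{2\pi}\int\operatorname{rank}w(\omega)\,d\omega,\qquad
\beta_\varepsilon=\frac1{2\pi}\int\#\{\text{eigenvalues of }\pi w(\omega)\text{ above }\varepsilon\}\,d\omega .$$

**Theorem 3.2.1 (Cost of Conservation).** For every bath and every $\varepsilon>0$,

$$\beta_\varepsilon\le\liminf_{T\to\infty}\frac{n_c(T,\varepsilon)}T\le\limsup_{T\to\infty}\frac{n_c(T,\varepsilon)}T\le\beta,
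\qquad \lim_{T\to\infty}\frac{n_d(T,\varepsilon)}T=0 .$$

As $\varepsilon\to0$, $\beta_\varepsilon$ increases to $\beta\in[0,\infty]$. Thus $\beta$ is the exact limiting number of conservative states per unit time. No smoothness of $w$ is assumed.

If $w$ is not almost everywhere zero, then $n_c/n_d\to\infty$ for all small $\varepsilon$. A reduction method whose order is within a constant factor of the least possible must then eventually leave the class (1). If the spectrum is purely singular, conservative models already have order $o(T)$.

### 3.3 The Semi-Infinite Harmonic Chain

We force the first mass of a chain attached to a wall and record its velocity.

$\bullet$ **The homogeneous chain**

Here $w>0$ almost everywhere on $[-\omega_{\max},\omega_{\max}]$, and $w=0$ elsewhere. So $\beta=\omega_{\max}/\pi$. An oscillator has two states, and the optimal rate is therefore $\omega_{\max}/2\pi$ oscillators per unit time.

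For comparison, a chain cut after $N$ masses returns an echo at a time of about $4N/\omega_{\max}$. By this estimate, cutting the chain uses $\pi/2$ times as many oscillators as are necessary.

$\bullet$ **The random chain**

A chain with independent, identically distributed, nonconstant masses in a compact positive range almost surely has no absolutely continuous spectrum [22]. Hence $n_c(T,\varepsilon)=o(T)$ for every $\varepsilon>0$. Reynolds [7] found nearly identical Hankel singular values for homogeneous and random-spring chains when all coordinates are driven. For an experiment at one end, disorder in the masses changes the order of growth of the smallest conservative model.

## 4 Conclusions and Future Directions

For linear systems with collocated ports, the numbers $\kappa_r$ solve the conservative reduction problem up to absolute constants in the error and the order. Over long horizons, the price of conserving energy is set by the absolutely continuous spectrum.

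Several problems remain. We have not tried to make the constants small. Theorem 3.2.1 determines the rate at a fixed tolerance only when $\beta_\varepsilon=\beta$, and it does not compare $n_c$ with $n_d$ for singular spectra. Our models also need not be spatially local. It would be useful to know what locality costs when it is required together with conservation.

## Appendix A Bounds from the stored energy

### A.1 Proof of the lower bound

Let $\tilde G$ be the response of a conservative model of order at most $r$, possibly time-varying. Its kernel is bounded and (3) still holds, so $\tilde K=\tilde G+\tilde G^\dagger$ has rank at most $r$. Put $D=G_T-\tilde G$ and $\varepsilon=\|D\|$. Since $K_T=\tilde K+D+D^\dagger$,

$$\lambda_{r+1}(T)\le2\varepsilon .\tag{8}$$

The operator $X=K^{[r]}-D-D^\dagger=\tilde K-(K_T-K^{[r]})$ has norm at most $4\varepsilon$ and rank at most $2r$. Hence $\|\mathcal CX\|_2^2\le16r\varepsilon^2$. Now $V_r=D+\mathcal CX$, so $s_j(V_r)\le\varepsilon+s_j(\mathcal CX)$. The second entry of (7) is therefore at most $5\varepsilon$. $\square$

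### A.2 A tapered projection

The next lemma matches the energy operator. We average the resolvent of the gramian over the length of the time window. The average nearly commutes with the dynamics, and we use it to taper the port matrix before projecting.

**Lemma A.2.1.** Consider any bath, any $\tau,\varepsilon>0$, and any integer $r\ge0$.

(a) If $\lambda_{r+1}(4\tau)<\varepsilon$, some conservative model of order at most $r$ has $\|K_\tau-\tilde K_\tau\|\le C\varepsilon$.

(b) If $0<\theta\le1$ and $\lambda_{r+1}((1+2\theta)\tau)<\varepsilon$, some conservative model of order at most $r$ has
$$\|K_\tau-\tilde K_\tau\|\le C_\theta\big(\varepsilon+\sqrt{\varepsilon\|K_\tau\|}\big).$$

*Proof:* The hypotheses are strict inequalities. After approximating $k$ uniformly on $[-4\tau,4\tau]$, we may therefore assume that the bath is a finite system (1). In case (a) set $\tau_0=\tau$ and $\theta=1$. In case (b) set $\tau_0=0$. With $U(t)=e^{Jt}BB^\dagger e^{-Jt}$, define

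$$W_S=\int_{-\tau_0-S}^{\tau+S}U(t)\,dt,\qquad R_S=(I+W_S/\varepsilon)^{-1},\qquad R=\frac1{\theta\tau}\int_0^{\theta\tau}R_S\,dS .$$

Then $0<R_{\theta\tau}\le R\le R_0\le I$. The matrix $W_{\theta\tau}$ is orthogonally similar to the gramian for the horizon in the hypothesis. Hence $R$ has at most $r$ eigenvalues below $1/2$.

The commutator $[J,W_S]$ is the difference of the positive semidefinite matrices $U(\tau+S)$ and $U(-\tau_0-S)$, while $dW_S/dS$ is their sum. So $\pm[J,W_S]\le dW_S/dS$. Multiplying on both sides by $R_S$ and dividing by $\varepsilon$ gives $\pm[J,R_S]\le-dR_S/dS$. Integrating in $S$, we obtain $\pm[J,R]\le R_0/(\theta\tau)$. With $N=R_0^{-1/2}\ge I$, this yields

$$\|NRN\|\le1,\qquad\|N[J,R]N\|\le\frac1{\theta\tau}.\tag{9}$$

These bounds persist if either factor $N$ is omitted.

Fix a real $\psi\in C_c^\infty(\mathbb R)$ with $\psi(\rho)=\rho^{-2}$ on $[1/2,1]$. Put
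$$Q=R\psi(R)R,\qquad \Phi=I-Q,\qquad Y=[J,\Phi].$$
Then $\Phi$ has rank at most $r$. Fourier inversion and the bound $\|[J,e^{i\xi R}]\|\le|\xi|\,\|[J,R]\|$ give $\|[J,\psi(R)]\|\le C_\theta/\tau$. The Leibniz rule and (9) now give

$$\|NQN\|\le C,\qquad\|NYN\|\le C_\theta/\tau .\tag{10}$$

Let $P$ be the orthogonal projection onto the range of $\Phi$. The reduced model acts on this range and is
$$\tilde J=PJP,\qquad\tilde B=\Phi B .$$

Call a vector *reachable* if it equals $\int_{-\tau_0}^{\tau}e^{J\sigma}Bf(\sigma)\,d\sigma$ with $\|f\|_{\mathcal L_2}\le1$. Such a vector $v$ has $|N^{-1}v|^2\le\|N^{-1}W_0N^{-1}\|\le\varepsilon$. By (10), any two reachable vectors $v,v'$ satisfy

$$|Qv|+\tau|Yv|\le C_\theta\sqrt\varepsilon,\qquad|\langle Qv,v'\rangle|+\tau|\langle Yv,v'\rangle|\le C_\theta\varepsilon .\tag{11}$$

Drive both systems with the same input of unit norm on $[0,\tau]$. Then $x(t)$ is reachable for $0\le t\le\tau$. The difference $e=\tilde x-\Phi x$ lies in the range of $P$ and obeys
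$$\dot e=\tilde Je+PYx,\qquad e(0)=0 .$$
Since $\tilde J$ is skew, $|e(t)|\le C_\theta\sqrt\varepsilon$. Hence $|\tilde x(\tau)-x(\tau)|\le|e(\tau)|+|Qx(\tau)|\le C_\theta\sqrt\varepsilon$. Together with (3), this proves (b).

In case (a), the vector $z(t)=e^{J(t-\tau)}x(\tau)$ is also reachable for $0\le t\le\tau$. We compute
$$\frac d{dt}\langle e,\Phi z\rangle=\langle Yx,\Phi z\rangle-\langle e,Yz\rangle=\langle Yx,z\rangle-\langle Yx,Qz\rangle-\langle e,Yz\rangle .$$
By (11), each term is at most $C\varepsilon/\tau$ in absolute value. Since $z(\tau)=x(\tau)$, we get $|\langle e,\Phi x\rangle|\le C\varepsilon$ at time $\tau$. At that time,
$$|\tilde x|^2-|x|^2=|e|^2+2\langle e,\Phi x\rangle-2\langle Qx,x\rangle+|Qx|^2 .$$
Every term on the right is at most $C\varepsilon$ in absolute value, and (3) gives (a). $\square$

## Appendix B From the energy to the response

Lemma A.2.1 controls only the Hermitian part of the error. We show that the remaining error is close to the response of a new, weaker bath. That bath can be reduced in turn.

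### B.1 An analytic cutoff

**Lemma B.1.1.** Let $A(\omega)\ge I$ be bounded and measurable, with $\ell=\int\operatorname{tr}\log A\,d\omega<\infty$. There is $O\in\mathcal H_\infty$ such that, on the imaginary axis,
$$\|OA\|\le1\ \text{ a.e.},\qquad\int\operatorname{tr}\operatorname{Re}(I-O)\,d\omega\le\ell .$$

*Proof:* For $b>0$, take the factor from Theorem 2.2.1 and multiply it on the left by a constant unitary matrix so that its value at $s=b$ is positive definite. Call the result $O_b$. Then $\|O_bA\|=1$ and
$$\operatorname{tr}(I-O_b(b))\le-\log\det O_b(b).$$
Both $\operatorname{tr}\operatorname{Re}(I-O_b)$ and $\log|\det O_b|$ are bounded harmonic functions. Poisson's formula gives
$$\int\frac{b^2}{b^2+\omega^2}\operatorname{tr}\operatorname{Re}(I-O_b)\,d\omega\le\int\frac{b^2}{b^2+\omega^2}\operatorname{tr}\log A\,d\omega\le\ell .$$
The first integrand is nonnegative, because $\|O_b\|\le1$. Let $O$ be a weak-$*$ limit point as $b\to\infty$. It lies in $\mathcal H_\infty$ and satisfies $\|OA\|\le1$. The integral bound holds on every bounded interval, and hence on $\mathbb R$. $\square$

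Such an $O$ is a contraction with $O^\dagger O\le A^{-2}$. We will use the identity

$$2\operatorname{Re}(I-O)=(I-O)^\dagger(I-O)+(I-O^\dagger O).\tag{12}$$

### B.2 The error as a weaker bath

**Lemma B.2.1.** Let $0<\theta\le1$, $T'=(1+\theta)T$ and $\varepsilon>0$. Let $D$ be causal convolution with a real continuous $m\times m$ kernel $d$. Suppose that
$$\|D_{T'}+D_{T'}^\dagger\|\le\varepsilon,\qquad\|D_T-X\|\le\varepsilon$$
for some Hilbert–Schmidt operator $X$. Then there is a bath whose response $G'$ and energy operator $K'$ satisfy
$$\|D_T-G'_T\|\le C_\theta\varepsilon,\qquad\operatorname{tr}K'_T\le C_\theta\|X\|_2^2/\varepsilon .$$

*Proof:* **Step 1: a transfer function.** Split $[0,T']$ at $T$. The off-diagonal block of $D_{T'}$ is a block of $D_{T'}+D_{T'}^\dagger$. The diagonal blocks are $D_T$ and its compression $D_{\theta T}$. Hence $\|D_{T'}-X'\|\le2\varepsilon$ for some $X'$ with $\|X'\|_2^2\le2\|X\|_2^2$. Define
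$$F(i\omega)=\theta^{-1}\big[(1+\theta)D_{T'}^\sharp(\omega)-D_T^\sharp(\omega)\big].$$
By (5), $F\in\mathcal H_\infty$ is the Laplace transform of a compactly supported kernel that equals $d$ on $[0,T]$.

Put $\Lambda=6\varepsilon/\theta$. On the imaginary axis, $\|\operatorname{Re}F\|\le\Lambda$. Also $F=F_1+F_2$, where $\|F_1\|\le5\varepsilon/\theta$ and, by (6), $\int\|F_2\|_2^2\,d\omega\le C_\theta\|X\|_2^2/T$. Since
$$(s_j(F)-\Lambda)_+\le(s_j(F_2)-\varepsilon)_+\le s_j(F_2)^2/\varepsilon,$$
we obtain

$$\Delta:=\int\sum_j(s_j(F)-\Lambda)_+\,d\omega\le\frac{C_\theta\|X\|_2^2}{\varepsilon T}.\tag{13}$$

**Step 2: isolating the large part.** Define $A=\max\{I,(FF^\dagger)^{1/2}/\Lambda\}$ by functional calculus. Then
$$\|A^{-1}F\|\le\Lambda,\qquad\int\|F-A^{-1}F\|_1\,d\omega=\Delta,\qquad\int\operatorname{tr}\log A\,d\omega\le\Delta/\Lambda .$$
Take $O$ from Lemma B.1.1. It satisfies $\|OF\|\le\Lambda$, and (12) gives $\int\|I-O\|_2^2\,d\omega\le2\Delta/\Lambda$.

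Put $H=(I-O)^2F\in\mathcal H_\infty$. Since $F-H=(2I-O)OF$,
$$\|F-H\|\le3\Lambda,\qquad\|\operatorname{Re}H\|\le4\Lambda .$$
Splitting $F=A^{-1}F+(F-A^{-1}F)$ gives
$$\int\|H\|_1\,d\omega\le\Lambda\int\|I-O\|_2^2\,d\omega+4\Delta\le6\Delta .$$

**Step 3: restoring positivity.** Let $\rho=|\operatorname{Re}H|/(8\Lambda)$, so that $0\le\rho\le I/2$. Apply Lemma B.1.1 to $A_1=(I-\rho)^{-1/2}$, for which $\operatorname{tr}\log A_1\le\operatorname{tr}\rho$. Call the result $O_1$. By (12), $2\operatorname{Re}(I-O_1)\ge\rho$. The function
$$Z=H+16\Lambda(I-O_1)\in\mathcal H_\infty$$
therefore satisfies
$$\operatorname{Re}Z\ge0,\qquad\int\operatorname{tr}\operatorname{Re}Z\,d\omega\le18\Delta,\qquad\|Z-F\|\le35\Lambda .$$

**Step 4: the new bath.** Define
$$g(t)=\frac1\pi\int e^{i\omega t}\operatorname{Re}Z(i\omega)\,d\omega .$$
The Hermitian part of its Laplace transform $\hat g$ is the Poisson integral of $\operatorname{Re}Z$. So $Z-\hat g$ is analytic with zero Hermitian part, and is therefore constant. Both $F$ and $\hat g$ vanish as $s\to+\infty$, so this constant has norm at most $35\Lambda$. Hence $\|\hat g-F\|\le70\Lambda$ in the half plane, and the response of $g$ is within $70\Lambda$ of $D_T$.

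Finally, replace $g$ by its entrywise real part. This is a bath, and the error does not increase because $d$ is real. By (2), $\operatorname{tr}K'_T\le18T\Delta/\pi$. Now (13) completes the proof. $\square$

### B.3 Proof of the upper bound

We first record a consequence of Lemma A.2.1. Let $r\ge1$ and $\varepsilon>\lambda_{r+1}(T)$. By (4), part (a) applies with $\tau=2T$, order $8r$ and level $8\varepsilon$. It gives a conservative model $\tilde G$ of order at most $8r$ such that $D=G-\tilde G$ satisfies

$$\|D_{2T}+D_{2T}^\dagger\|\le C_1\varepsilon,\qquad\|D_T-V_r\|_2^2\le Cr\varepsilon^2,\tag{14}$$

where $C_1\ge1$ is absolute. For the second bound, note that $D_T+D_T^\dagger-K^{[r]}$ has rank at most $9r$ and norm at most $(C_1+1)\varepsilon$. Its causal part is $D_T-V_r$.

**Lemma B.3.1.** For every bath and all $T,\delta>0$, some conservative model of order at most $C\operatorname{tr}K_T/\delta$ has error at most $\delta$ on $[0,T]$.

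*Proof:* It suffices to reach error $C\delta$. Write $M=\operatorname{tr}K_T$. If $M\le\delta$, the zero model works, by (2).

Otherwise let $r=\lceil C_2M/\delta\rceil$, where $C_2\ge C_1$ is an absolute constant to be chosen. Put $\varepsilon=M/r$, so that $\lambda_{r+1}<\varepsilon\le\delta/C_2$. Since $\|V_r\|_2^2\le\lambda_{r+1}M\le r\varepsilon^2$, the model in (14) satisfies
$$\|D_{2T}+D_{2T}^\dagger\|\le\delta,\qquad\|D_T\|_2^2\le CM\delta/C_2 .$$
Apply Lemma B.2.1 at level $\delta$, with $\theta=1$ and $X=D_T$. The new bath has $\operatorname{tr}K'_T\le CM/C_2$, which is at most $M/4$ once $C_2$ is large. In summary,
$$\|G_T-\tilde G_T-G'_T\|\le C\delta,\qquad\operatorname{order}\tilde G\le16C_2M/\delta,\qquad\operatorname{tr}K'_T\le M/4 .$$

Repeat this with $G'$ and $\delta/2$, and continue. At stage $j$ the trace is at most $4^{-j}M$ and the tolerance is $2^{-j}\delta$. The process therefore stops with a zero model after finitely many stages. The direct sum of the models has order at most $32C_2M/\delta$ and error at most $C\delta$. $\square$

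*Proof of Theorem 3.1.2:* Let $\varepsilon>\kappa_r(T)$, and take the model in (14). Let $X_0$ consist of the first $r$ terms of the singular value decomposition of $V_r$. By (7),
$$\|X_0\|_2^2\le r\varepsilon^2,\qquad\|V_r-X_0\|=s_{r+1}(V_r)\le\varepsilon .$$
So $X=X_0+D_T-V_r$ satisfies $\|D_T-X\|\le\varepsilon$ and $\|X\|_2^2\le Cr\varepsilon^2$.

Lemma B.2.1, at level $C_1\varepsilon$ with $\theta=1$, gives a bath whose response is within $C\varepsilon$ of $D_T$ and which has $\operatorname{tr}K'_T\le Cr\varepsilon$. By Lemma B.3.1, this bath is within $\varepsilon$ of a conservative model of order at most $Cr$. Adding that model to $\tilde G$ gives $E_{Cr}(T)\le C\varepsilon$. Let $\varepsilon$ decrease to $\kappa_r(T)$. $\square$

## Appendix C Long time horizons

This appendix proves Theorem 3.2.1. Put $w_L=\min\{w,L\}$, by functional calculus, and split

$$\mu=w_L\,d\omega+(w-w_L)\,d\omega+\mu_s .\tag{15}$$

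Each term has a real kernel and so defines a bath.

### C.1 Counting eigenvalues

**Lemma C.1.1.** (a) Suppose that $\mu=w\,d\omega$ with $w$ bounded. If $f$ is continuous and vanishes near $0$, then
$$\frac1T\operatorname{tr}f(K_T)\to\frac1{2\pi}\int\operatorname{tr}f(2\pi w)\,d\omega .$$

(b) If $\mu$ is singular, then $\sum_j\min\{\lambda_j(T),1\}=o(T)$.

*Proof:* (a) This is the argument of [20]. Write $K_T=\chi\mathcal M\chi$, where $\chi$ is the indicator of $[0,T]$ and $\mathcal M$ is the Fourier multiplier $2\pi w$. Since $k$ is square integrable,
$$\|(1-\chi)\mathcal M\chi\|_2^2=\int\min\{|t|,T\}\,\|k(t)\|_2^2\,dt=o(T).$$
Expand $\chi\mathcal M^p\chi-K_T^p$ by inserting $\chi+(1-\chi)$ between the factors. Every term contains both $(1-\chi)\mathcal M\chi$ and its adjoint, and so has trace $o(T)$. Also
$$\operatorname{tr}\chi\mathcal M^p\chi=\frac T{2\pi}\int\operatorname{tr}(2\pi w)^p\,d\omega .$$
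This proves the limit for the powers $x^p$, $p\ge1$. For general $f$, approximate $f(x)/x$ uniformly by polynomials on the relevant bounded interval and use (2).

(b) For each $\omega$, choose an orthonormal basis that diagonalizes every block $K_T^\sharp(\omega+2\pi j/T)$. Apply Jensen's inequality for the concave function $\min\{x,1\}$ to each basis vector, and average over $\omega$. This gives
$$\sum_j\min\{\lambda_j,1\}\le\frac T{2\pi}\int\operatorname{tr}\min\{K_T^\sharp(\omega),1\}\,d\omega .$$
By (5), $K_T^\sharp$ is $2\pi$ times a Fejér mean of $\mu$. It tends to zero almost everywhere, since $\mu$ is singular. Its integral outside a large interval is small, uniformly for $T\ge1$, since $\mu$ is finite. Dominated convergence on that interval finishes the proof. $\square$

### C.2 Conservative models

**Lower bound.** By (8), $n_c(T,\varepsilon)$ is at least the number of eigenvalues of $K_T$ above $2\varepsilon$. Replacing $\mu$ by $w_L\,d\omega$ can only decrease these eigenvalues. Take $\pi L>\varepsilon$, and apply Lemma C.1.1(a) to continuous functions increasing to the indicator of $(2\varepsilon,\infty)$. This gives $\liminf n_c/T\ge\beta_\varepsilon$.

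**Upper bound.** Orders and errors add over the terms of (15), so we treat the terms separately. Fix $\varepsilon,\eta>0$.

For $\mu_s$, take $r=\lceil\eta T\rceil$. Lemma C.1.1(b) gives $\lambda_{r+1}\to0$, and then $r^{-1}\sum_{j>r}\lambda_j^2\to0$. By Corollary 3.1.3, the error at order $Cr$ tends to zero.

For $(w-w_L)\,d\omega$, the total trace tends to zero as $L\to\infty$. Fix $L$ so large that Lemma B.3.1 gives error $\varepsilon$ with order at most $\eta T$.

It remains to treat the bath $w_L\,d\omega$, and we may assume $\beta<\infty$. Fix $0<\theta\le1$ and a small $\gamma>0$. Put $\tau=(1+\theta)T$. Let $r$ be the number of eigenvalues of $K_{(1+2\theta)\tau}$ that are at least $\gamma$. By Lemma C.1.1(a),
$$r\le(1+\theta)(1+2\theta)\beta T+o(T).$$
Lemma A.2.1(b) gives a model of order at most $r$ whose error $D$ satisfies
$$\|D_\tau+D_\tau^\dagger\|\le\gamma':=C_\theta\big(\gamma+\sqrt{2\pi L\gamma}\big).$$

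We have $\lambda_{r+1}(T)<\gamma$, so $\|K^{[r]}\|_2^2\le\gamma T\operatorname{tr}k(0)$. The operator $D_T+D_T^\dagger-K^{[r]}$ has rank at most $2r$ and norm at most $\gamma+\gamma'$. Therefore
$$\|D_T\|_2^2\le2r(\gamma+\gamma')^2+\gamma T\operatorname{tr}k(0).$$
In particular, $\limsup_{T\to\infty}\|D_T\|_2^2/T$ tends to zero with $\gamma$.

Take $\gamma$ so small that $\gamma'\le\varepsilon$. Apply Lemma B.2.1 at level $\varepsilon$ with $X=D_T$, and then Lemma B.3.1. These reproduce $D_T$ to within $C_\theta\varepsilon$ using at most $C_\theta\|D_T\|_2^2/\varepsilon^2$ further states. For small $\gamma$ and large $T$, this number is at most $\eta T$.

Altogether, for large $T$, we have error $C_\theta\varepsilon$ with order at most $\big((1+\theta)(1+2\theta)\beta+C\eta\big)T$. Since $\varepsilon$ can be chosen after $\theta$, this order suffices for any prescribed tolerance. Letting $\eta$ and $\theta$ tend to zero gives $\limsup n_c/T\le\beta$. $\square$

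### C.3 Damped passive models

By the preceding subsection, the last two terms of (15) have conservative models whose order is an arbitrarily small multiple of $T$, provided $L$ is large. Subtracting a small enough positive multiple of $I$ from their state matrices makes them damped and passive, with an arbitrarily small change on $[0,T]$. We may therefore assume that $\mu=w\,d\omega$ with $w\le L$, and it suffices to reach error $C\varepsilon$.

**Damping the bath.** Let $G^{(a)}$ have kernel $e^{-at}k(t)$ for $t>0$. Since $1-e^{-a(t-s)}=\int_s^tae^{-a(t-\sigma)}d\sigma$,
$$G_T-G_T^{(a)}=a\int_0^Te^{-a(\,\cdot\,-\sigma)}\,\mathbf 1_{(\sigma,T]}\,K_T\,\mathbf 1_{[0,\sigma)}\,d\sigma .$$
This has norm at most $2\pi LaT$. We take $a=\varepsilon/(2\pi LT)$, so that the norm is at most $\varepsilon$.

**A fixed stable part.** Fix $\eta>0$. Smooth $w$ with a narrow Poisson kernel and approximate the convolution by a finite symmetric sum. We obtain a real stable rational system $G_0$, independent of $T$, whose spectral density satisfies
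$$0\le w_0\le L+1,\qquad\int\|w-w_0\|_1\,d\omega\le\eta .$$
Let $w_\pm$ be the positive and negative parts of $w-w_0$. They define baths $G_\pm$ with densities at most $L+1$, and $G=G_0+G_+-G_-$.

**The remainders.** Put $T'=h/a$, with $h$ to be chosen. By Lemma B.3.1, there are conservative models $\tilde G_\pm$ with error at most $\varepsilon$ on $[0,T']$ and order at most $C\eta T'/\varepsilon$.

Cut $[0,\infty)$ into intervals of length $T'$, and view $D=G_\pm-\tilde G_\pm$ as a block matrix. Its diagonal blocks have norm at most $\varepsilon$. Each block below the diagonal is a difference of blocks of two energy operators. By the Cauchy–Schwarz inequality, every block therefore has norm at most $L'=4\pi(L+1)+2\varepsilon$.

For a unit vector $v$, put $u_v(t)=\sqrt{2a}\,e^{(-a+i\omega)t}v$. The transfer function of $D$ satisfies
$$\langle\hat D(a+i\omega)v,v'\rangle=\langle Du_v,u_{v'}\rangle .$$
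On the $j$th interval, $j\ge0$, the norm of $u_v$ is at most $e^{-jh}$. Hence
$$\|\hat D(a+i\omega)\|\le\varepsilon+L'\big((1-e^{-h})^{-2}-1\big)\le2\varepsilon$$
for some $h$ that depends only on $L$ and $\varepsilon$.

**The model.** Let $F_0(s)$ be the transfer function of $G_0+\tilde G_+-\tilde G_-$, evaluated at $s+a$. It is real and stable. In $\mathcal H_\infty$ it is within $4\varepsilon$ of the transfer function of $G^{(a)}$, whose Hermitian part is nonnegative. So $F_0+4\varepsilon I$ is a damped passive model, and its error on $[0,T]$ is at most $9\varepsilon$. Its order is at most
$$\operatorname{order}G_0+C\eta hLT/\varepsilon^2 .$$
Since $\eta$ is arbitrary and $h$ does not depend on it, $n_d(T,9\varepsilon)=o(T)$. This completes the proof of Theorem 3.2.1. $\square$
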